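# Level curvature distribution in a model of weakly coupled chaotic subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed number of GOE or GUE blocks of equal size $N$, each pair coupled by Gaussian elements of the order of the mean level spacing, and subject them to a full Gaussian perturbation. This is the standard model of a chaotic system with a partly broken symmetry. We prove that the distribution of level curvatures in the bulk converges as $N\to\infty$, and express the limit as an explicit finite-dimensional integral. For two GUE blocks its Fourier transform reduces to a fourfold integral of elementary functions. The law of Ergün and Fyodorov for two uncoupled subsystems is recovered as the coupling tends to zero. Its Cauchy tail, however, is absent at every positive coupling, where the limiting density decays as $|C|^{-3}$ (GOE) or $|C|^{-4}$ (GUE).

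## I. Introduction

The response of a chaotic quantum system to an external parameter is often measured by the curvatures of its energy levels. Gaspard and co-authors [1] related large curvatures to level repulsion, which gives a tail $|C|^{-\beta-2}$ for Dyson index $\beta$. Zakrzewski and Delande [2] conjectured that the whole density is proportional to $(1+C^2)^{-1-\beta/2}$ in suitable units. This was derived for the Gaussian ensembles by von Oppen [3] and by Fyodorov and Sommers [4], and the GUE calculation was later carried to the spectral edge [5].

Many systems also have an approximate discrete symmetry. They are modelled by random blocks with a weak random coupling [6]. Curvature measurements on quartz blocks [7] led Hussein, Malta, Pato and Tufaile [8] to simulate this situation. Ergün and Fyodorov [9] noted that no analytical curvature distribution was available for a partly broken symmetry. They solved the case of two *uncoupled* blocks, where only the perturbation breaks the symmetry, and found a convolution of the Zakrzewski–Delande and Cauchy laws. For coupled blocks there are results on wave functions [10], on the sigma-model limit of spectral correlations [11] and on delocalization [12]. The curvature problem appears to have remained open.

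In this paper we solve it for Gaussian blocks of equal size, with $\beta=1,2$, any fixed number $m$ of blocks, arbitrary positive couplings on the scale of the level spacing, and any bulk energy. The limiting law is the curvature law of a $2m\times2m$ matrix with an explicit weight.

The method uses both the eigenvector and its parametric derivative as integration variables. This turns the weight $|\det|^\beta$ of [3,4] into the polynomial $\det^{2\beta}$, a doubling already met, for one block, in the study of fidelity susceptibility [13]. The polynomial is averaged by the bosonization formula of [14], followed by a saddle-point analysis of the kind used in [15].

We first treat both symmetry classes together. We then obtain a simpler formula for two complex Hermitian blocks, and finally discuss the tails and the limiting cases.

## II. General relations

Let $\mathbb F=\mathbb R$ for $\beta=1$ and $\mathbb F=\mathbb C$ for $\beta=2$. Call a Hermitian block matrix $H$ over $\mathbb F$ Gaussian with profile $J$ if its density is proportional to $\exp\{-\frac\beta4\sum_{a,c}\|H_{ac}\|^2/J_{ac}\}$, with the Hilbert–Schmidt norm. Our model is $A+\varepsilon B$, where $A$ and $B$ are independent, consist of $m\times m$ blocks of size $N$, and have profiles

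$$J^A_{aa}=\frac1N,\qquad J^A_{ac}=\frac{t_{ac}}{N^2}\quad(a\ne c),\qquad J^B_{ac}=\frac{\sigma_{ac}}N. \tag{1}$$

The symmetric arrays $t$ and $\sigma$ are fixed and have strictly positive entries. The model of [9] corresponds to $m=2$, $t_{12}=0$, $\sigma_{11}=\sigma_{22}$. We fix $|E|<2$ and write $\kappa=E/2$, $\gamma=\sqrt{1-\kappa^2}$.

Let $\psi$ be a unit null vector of $D=A-E$ and put $P=1-\psi\psi^\dagger$. A prime will denote restriction to $\psi^\perp$. The derivative $\varphi\in\psi^\perp$ of the eigenvector and the curvature, defined as the coefficient of $\varepsilon^2$ in the eigenvalue, are

$$\xi=PB\psi,\qquad \varphi=-D'^{-1}\xi,\qquad C=\varphi^\dagger\xi. \tag{2}$$

With $\rho_N$ the normalized mean level density, we study

$$\mathcal P_N(C)=\frac1{mN\rho_N(E)}\Big\langle\sum_i\delta(E-\lambda_i)\,\delta(C-C_i)\Big\rangle .$$

For matrices of any size,

$$\sum_i\delta(\lambda_i(D))\,dD\,dB=|\det D'|^\beta\,d\psi\,dD'\,dB=(\det D')^{2\beta}d\nu,\qquad d\nu=d\psi\,d\varphi\,dD'\,d\hat B. \tag{3}$$

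Here $dD$ is Lebesgue measure in the independent real entries, $d\psi$ is the volume on the unit sphere modulo phases, and $\hat B=(\psi^\dagger B\psi,PBP)$. The first equality holds because a rotation $\delta\psi\perp\psi$ changes the column $PD\psi$ by $-D'\delta\psi$. It defines $\mathcal P_N$ for every $E$. The second is the substitution $\xi=-D'\varphi$.

Next we introduce the auxiliary model. Let $h,b$ be Hermitian matrices with $m\times m$ blocks of size **two**. Give the blocks $h_{aa}$ Lebesgue measure. Give all other variables the Gaussian probability measure proportional to $e^{-q}$, where

$$q(h,b)=\frac\beta4\Big(\sum_{a\ne c}\frac{\|h_{ac}\|^2}{t_{ac}}+\sum_{a,c}\frac{\|b_{ac}\|^2}{\sigma_{ac}}\Big).$$

Multiply by $\sum_i\delta(\lambda_i(h))$ and call the resulting measure $dM_t$. Define $\psi,\xi,\varphi,C$ by (2) for the pair $(h,b)$. By (3), $dM_t\propto e^{-q}(\det h')^{2\beta}d\nu$.

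Split the $2m\times2$ matrix $X=(\psi,\varphi)$ into square blocks $X_a=(\psi_a,\varphi_a)$, which are invertible almost everywhere. Let $\ell_a^\dagger$ be the second row of $X_a^{-1}$. The constraint $hX=-(0,\xi)$ reads

$$h_{aa}=-\sum_{c\neq a}h_{ac}X_cX_a^{-1}-\xi_a\ell_a^\dagger. \tag{4}$$

Put

$$p_a=|\psi_a|^2,\qquad s_a=\sum_c\sigma_{ac}p_c,\qquad Y_a=X_a^\dagger X_a,\qquad T_a=\operatorname{diag}(0,s_a)+\sum_{c\ne a}t_{ac}Y_c,$$

and define nonnegative $2m\times2m$ matrices $S_a$ by

$$v^\dagger S_av=s_a|\ell_a^\dagger v_a|^2+\sum_{c\ne a}t_{ac}\,|v_c-X_cX_a^{-1}v_a|^2. \tag{5}$$

Then $S_a\psi=0$, $S_a\varphi=s_a\ell_a$ (placed in block $a$) and $\varphi^\dagger S_a\varphi=s_a$. We also write

$$S=\sum_aS_a,\qquad K=\sum_a\operatorname{tr}Y_a^{-1}T_a=\operatorname{tr}S-4\sum_{a<c}t_{ac}.$$

Let $\mu$ be the invariant probability measure on Hermitian $4\times4$ matrices $Q$ with $Q^2=1$ and $\operatorname{tr}Q=0$. For $\beta=1$ we also require $Q$ to be self-dual, meaning that $\Omega Q$ is antisymmetric for the symplectic unit $\Omega$. The weight of the auxiliary model is

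$$W=e^{-\beta K/2}\int\prod_ad\mu(Q_a)\;e^{\frac\beta2\sum_{a<c}t_{ac}\operatorname{tr}Q_aQ_c}\;\frac{\det^{\beta/2}\big(h'\otimes1+i\sum_aS_a'\otimes Q_a\big)}{(\det h')^{2\beta}}. \tag{6}$$

For $\beta=1$ the square root is a Pfaffian, equal to $(\det h')^2$ when all $S_a$ vanish.

We shall need the case $m=1$. Here $h$ has eigenvalues $0$ and $d$, with measure $\pi|d|^\beta\,dd$. The variable $w=|\xi|^2/\sigma$ is the squared modulus of a standard Gaussian in $\mathbb F$. Further, $C=-\sigma w/d$, $S'=w\sigma^2/C^2$ and $W=e^{-\beta S'/2}(1+\sigma^2/C^2)^\beta$. Changing from $d$ to $C$ and averaging over $w$ turns $W\,dM$ into

$$\pi\langle w^{\beta+1}\rangle\,\frac{\sigma^{\beta+1}\,dC}{(\sigma^2+C^2)^{1+\beta/2}}. \tag{7}$$

This is a multiple of the Zakrzewski–Delande law $\mathrm{ZD}_\sigma$ of width $\sigma$. Its mass is $c_\beta/\pi$, where

$$c_1=6\pi^2,\qquad c_2=3\pi^3 .$$

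## III. Real symmetric and complex Hermitian matrices: $\beta=1,2$

### A. Reduction to $2m$ dimensions

Apply (3) to $(D,B)$. The ensemble is invariant under rotations within each block. Lebesgue measure on $N\times2$ matrices induces the measure $\det Y^{\beta(N-1)/2-1}dY$ on their Gram matrices, up to a constant. We may therefore place $\psi$ and $\varphi$ in the first two coordinates of each block, at the cost of a factor proportional to $\det Y_a^{\beta(N-2)/2}$ per block. In this basis write

$$D=\begin{pmatrix}h/N&U^\dagger\\U&D''\end{pmatrix},\qquad B=\begin{pmatrix}b/\sqrt N&V^\dagger\\V&B''\end{pmatrix},$$

and replace $\varphi$ by $\sqrt N\varphi$. Then $\psi,\varphi,C$ are exactly the quantities (2) for $(h,b)$.

Each row of $U$ has the form $w^\dagger/N$ with $w\in\psi^\perp\subset\mathbb F^{2m}$. The corresponding entry of $V\psi$ must equal $-w^\dagger\varphi/\sqrt N$. In block $a$, this entry has a Gaussian marginal of variance $s_a/N$. After integrating out $B''$ and the rest of $V$, each row in block $a$ carries a measure proportional to

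$$s_a^{-\beta/2}\exp\Big\{-\frac\beta2\Big(\frac{|w_a|^2}N+\sum_{c\ne a}\frac{|w_c|^2}{t_{ac}}+\frac{|\varphi^\dagger w|^2}{s_a}\Big)\Big\}\,dw. \tag{8}$$

Its mass is proportional to the density at zero of the Gaussian vector $X^\dagger w+(0,g)^T$, where $w$ is unconstrained and $g$ is independent with variance $s_a$. This density is $\mathrm{const}\cdot\det(NY_a+T_a)^{-\beta/2}$.

Let $S_a^N$ be the covariance of (8) after normalization. If the first term in the exponent is dropped, the coordinates $w_c$ ($c\ne a$) and $\varphi^\dagger w$ on $\psi^\perp$ become independent. Since

$$v^\dagger w=\sum_{c\ne a}(v_c-X_cX_a^{-1}v_a)^\dagger w_c+(v_a^\dagger\ell_a)\,\varphi^\dagger w ,$$

the covariance is then (5). Hence $0\le S_a^N\le S_a$ and $S_a^N\to S_a$.

### B. Average of the determinant

It remains to average $(\det D')^{2\beta}$ over $U$ and $D''$. Write it as the integral of $\exp\{-\frac\beta2\sum D'_{ij}\bar\theta_i\theta_j\}$ over four-component Grassmann vectors, with $\bar\theta=\theta^T\Omega$ if $\beta=1$. Put $R_a=-N^{-1}\sum_j\theta_j\bar\theta_j$, summed over the $N-2$ coordinates of $D''$ in block $a$. Averaging over $D''$ gives

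$$\exp\Big\{\frac\beta2\Big[N\sum_a\operatorname{tr}\big(ER_a-\tfrac12R_a^2\big)-\sum_{a<c}t_{ac}\operatorname{tr}R_aR_c\Big]\Big\}.$$

After averaging over $U$, the integral over the other $2m-1$ Grassmann vectors is Gaussian. It gives $\det^{\beta/2}\big[N^{-1}\big(h'\otimes1+\sum_a(S_a^N)'\otimes R_a\big)\big]$.

We now use the bosonization formula [14, Eqs. (1.10), (1.13)]. For entire $f$, the Grassmann integral of $f(R_a)$ is a constant times the invariant integral of $\det R^{-\beta(N-2)/2}f(R)$ over unitary $4\times4$ matrices, self-dual if $\beta=1$. Let $\mu_N$ be the complex measure of total mass one on this set with density proportional to $\det R^{-\beta(N-2)/2}e^{\frac{\beta N}2\operatorname{tr}(ER-R^2/2)}$. Collecting all factors, we obtain the exact identity

$$m\rho_N(E)\,\mathcal P_N(C)=k_N(E)^m\int\delta(C-\varphi^\dagger\xi)\,\frac{\mathcal E_N\mathcal D_N}{(\det h')^{2\beta}}\,dM_t, \tag{9}$$

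where

$$\mathcal E_N=e^{-\beta\kappa\operatorname{tr}h-\frac\beta{4N}\sum_a\operatorname{tr}h_{aa}^2}\prod_a\det\Big(1+\frac{Y_a^{-1}T_a}N\Big)^{-\beta(N-2)/2},$$

$$\mathcal D_N=\int\prod_ad\mu_N(R_a)\,e^{-\frac\beta2\sum_{a<c}t_{ac}\operatorname{tr}R_aR_c}\,{\det}^{\beta/2}\Big(h'\otimes1+\sum_a(S_a^N)'\otimes R_a\Big)\ \ge0 .$$

The constant $k_N(E)$ is independent of $m,t,\sigma$. Indeed, (3) holds in the same form in dimensions $mN$ and $2m$. Rescaling the delta function gives a factor $N$, which has been cancelled on the left. Every other constant arises once per block and depends only on $N$, $E$ and $\beta$.

The $2\beta$ distinct eigenvalues $e^{i\omega_j}$ of $R$ have, under $\mu_N$, a density proportional to

$$\prod_{j<k}|e^{i\omega_j}-e^{i\omega_k}|^{4/\beta}\prod_je^{2i\omega_j+Nf(\omega_j)},\qquad f(\omega)=Ee^{i\omega}-\tfrac12e^{2i\omega}-i\omega .$$

The function $\operatorname{Re}f=E\cos\omega-\cos^2\omega+\frac12$ has two nondegenerate maxima $\pm\vartheta$, where $e^{i\vartheta}=\kappa+i\gamma$, and $f'(\pm\vartheta)=0$. Suppose that $k$ angles lie near $\vartheta$ and the other $l=2\beta-k$ near $-\vartheta$. The integral of the modulus over this region has order

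$$e^{2\beta N\operatorname{Re}f(\vartheta)}N^{-\beta-[k(k-1)+l(l-1)]/\beta},$$

so $k=l$ dominates. The integral itself has the same order for $k=l$. Its coefficient is a nonzero multiple of $\big|\int_{\mathbb R^\beta}\prod_{i<j}|x_i-x_j|^{4/\beta}e^{f''(\vartheta)|x|^2/2}dx\big|^2$, which is nonzero by scaling. Thus the $\mu_N$ have bounded total variation and converge weakly to the law of $\kappa+i\gamma Q$ with $Q\sim\mu$. In particular, the integrand of (9) converges pointwise.

### C. The large-$N$ limit

To integrate this limit we must control the factor $e^{-\beta\kappa\operatorname{tr}h}$. We claim that, subject to (4), for every real $k$,

$$q+\beta k\operatorname{tr}h+\frac\beta{4N}\sum_a\operatorname{tr}h_{aa}^2\ \ge\ -\frac{\beta k^2N}2\sum_a\log\det\Big(1+\frac{Y_a^{-1}T_a}N\Big)-\mathrm{const}\cdot k^2, \tag{10}$$

with a constant independent of $N$.

Put $H=h+2kN$. The left side equals $\frac\beta4\mathcal N^2-2m\beta k^2N$, where

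$$\mathcal N^2=\sum_a\frac{\|H_{aa}\|^2}N+\sum_{a\ne c}\frac{\|H_{ac}\|^2}{t_{ac}}+\sum_{a,c}\frac{\|b_{ac}\|^2}{\sigma_{ac}}.$$

Take Cholesky factorizations $Y_a=L_a^\dagger L_a$ and $Y_a+T_a/N=\tilde L_a^\dagger\tilde L_a$ with upper triangular factors. By monotonicity of Schur complements, $r_{aj}=(L_a)_{jj}/(\tilde L_a)_{jj}$ lies in $(0,1]$. Let $Z$ have blocks

$$Z_a=X_aL_a^{-1}\operatorname{diag}(\delta_{a1},\delta_{a2})(\tilde L_a^\dagger)^{-1},\qquad\delta_{aj}=\frac{4kr_{aj}}{1+r_{aj}^2}.$$

Then $G_a=Z_a^\dagger X_a$ is upper triangular with diagonal entries $\delta_{aj}r_{aj}$. In particular, the second column of $Z_a$ is orthogonal to $\psi_a$.

The linear functional $\mathcal L(H,b)=\operatorname{Re}\operatorname{tr}Z^\dagger[HX+(0,b\psi)]$ therefore takes the value $2kN\sum\delta_{aj}r_{aj}$ under (4). Its squared norm, dual to $\mathcal N$, is

$$\|\mathcal L\|^2=\frac12\sum_a\operatorname{tr}\big[Z_a^\dagger Z_a(NY_a+T_a)+NG_a^2\big]+\frac12\sum_{a\ne c}t_{ac}\operatorname{tr}G_aG_c=\frac N2\sum_{a,j}\delta_{aj}^2(1+r_{aj}^2)+O(k^2).$$

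From $\mathcal N^2\ge2\mathcal L-\|\mathcal L\|^2$, the left side of (10) is at least

$$-\beta k^2N\sum_{a,j}\frac{1-r_{aj}^2}{1+r_{aj}^2}-O(k^2).$$

Since $(1-r^2)/(1+r^2)\le-\log r$, this proves (10).

Choose $0<\epsilon<1-\kappa^2$, put $k=\kappa/(1-\epsilon)$ in (10), and multiply by $1-\epsilon$. For some $c>0$, every fixed $n$ and all sufficiently large $N$, we get

$$e^{-q}\mathcal E_N\le\mathrm{const}\cdot e^{-\epsilon q}(1+K/N)^{-cN}\le\mathrm{const}_n\,e^{-\epsilon q}(1+K)^{-n}.$$

Write $\varphi=\varrho\hat\varphi$ with $|\hat\varphi|=1$. From (4), (5) and $S_a^N\le S_a$,

$$\|h\|^2\le\mathrm{const}\cdot q(1+K),\quad |h\hat\varphi|^2\le\mathrm{const}\,\frac q{\varrho^2},\quad|S_a^N\hat\varphi|^2\le\mathrm{const}\,\frac{1+K}{\varrho^2},\quad K\ge\frac{\min\sigma_{ac}}{\varrho^2}.$$

Hadamard's inequality, in a basis containing $\hat\varphi$, bounds $\mathcal D_N$ by $\mathrm{const}\cdot\varrho^{-2\beta}$ times a fixed power of $(1+q)(1+K)$.

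In $d\nu$, replace the column $h\hat\varphi$ by $\xi=-\varrho h\hat\varphi$. It has $1+\beta(2m-2)$ real components, because $y=\hat\varphi^\dagger\xi$ is real. Thus

$$d\nu=\varrho^{\beta-2}\,d\varrho\,dy\,du,\qquad C=\varrho y. \tag{11}$$

Here $u$ consists of the compact variables $\psi,\hat\varphi$ and the linear variables $\xi-y\hat\varphi$, $\hat b$, $h''$, where $h''$ is the compression of $h$ to $\{\psi,\varphi\}^\perp$. Let $|u|$ be the norm of the linear variables. Then $y^2+|u|^2\le\mathrm{const}\cdot q(1+K)$, and the preceding bounds give, for every $n$ and large $N$,

$$\varrho^{2\beta}e^{-q}\mathcal E_N\mathcal D_N\le\mathrm{const}_n\,(1+\varrho^{-2})^{-n}(1+y^2+|u|^2)^{-n}. \tag{12}$$

The remaining measure in (9) is $\varrho^{-\beta-2}d\varrho\,dy\,du$, so dominated convergence applies. The same argument works along any sequence $E_N\to E$. The convergence is therefore locally uniform in $E$.

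### D. Energy dependence and normalization

The limit of $e^{-q}\mathcal E_N\mathcal D_N$ is

$$e^{-q-\beta\kappa\operatorname{tr}h-\frac\beta2K-2\beta\kappa^2\sum_{a<c}t_{ac}}\int\prod_ad\mu(Q_a)\,e^{\frac{\beta\gamma^2}2\sum_{a<c}t_{ac}\operatorname{tr}Q_aQ_c}\,{\det}^{\beta/2}\Big((h+\kappa S)'\otimes1+i\gamma\sum_aS_a'\otimes Q_a\Big).$$

At $E=0$ this is $e^{-q}(\det h')^{2\beta}W$, which shows that $W\ge0$.

For general $E$, define $\tilde S_{ac}=-\sigma_{ac}(\ell_a\psi_c^\dagger+\psi_a\ell_c^\dagger)$. Since $\tilde S\psi=-S\varphi$, the pair $(S,\tilde S)$ satisfies (4) with the given $X$. The translation $(\tilde h,\tilde b)=(h,b)+\kappa(S,\tilde S)$ therefore preserves $d\nu$, and

$$C=\varphi^\dagger\tilde b\psi+\kappa\sum_as_a .$$

For $c\neq a$ we have $S_{ca}=-t_{ac}[X_cX_a^{-1}+(X_aX_c^{-1})^\dagger]$. Taking the trace of (4) then shows that the derivative of $q$ at $(h,b)$ in the direction $(S,\tilde S)$ is $\beta\operatorname{tr}h$. Integrating along the translation,

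$$q(h,b)+\beta\kappa\operatorname{tr}h=q(\tilde h,\tilde b)-\tfrac\beta2\kappa^2\operatorname{tr}S .$$

The prefactor above thus becomes $\exp\{-q(\tilde h,\tilde b)-\frac\beta2\gamma^2K\}$. Finally take $\gamma\tilde h$ and $\varphi/\gamma$ as the new $h$ and $\varphi$. This replaces $t$ by $\gamma^2t$ and $S_a$ by $\gamma^2S_a$. The limiting measure in (9) becomes $\gamma^{1-m(\beta+2)}\,W\,dM_{\gamma^2t}$.

Let $\mathcal Z(t)=\int W\,dM_t$. For $m=1$, the GOE and GUE densities converge to $\gamma/\pi$ locally uniformly in the bulk [16]. By (7), $k_N(E)\to\gamma^{\beta+2}/c_\beta$. Hence for every $m$, locally uniformly,

$$m\rho_N(E)\to\gamma\,c_\beta^{-m}\,\mathcal Z(\gamma^2t).$$

The off-diagonal blocks of $A$ have bounded mean square Hilbert–Schmidt norm. By the Hoffman–Wielandt inequality, $\rho_N$ still converges weakly to $\gamma/\pi$. Comparing the two continuous limits at $E=0$ gives $\mathcal Z(t)=mc_\beta^m/\pi$. We have proved our main result.

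**Theorem 1.** *Consider the model (1) with $\beta=1$ or $2$, fixed $m$, positive $t_{ac},\sigma_{ac}$ and $|E|<2$. As $N\to\infty$, $\mathcal P_N$ converges in total variation to the probability distribution*

$$\mathcal P(C)=\frac{\pi}{m\,c_\beta^m}\int\delta\Big(C-\gamma\,\varphi^\dagger b\psi-\kappa\sum_as_a\Big)\,W\,dM_{\gamma^2t}, \tag{13}$$

*where $W$ is given by (6) with couplings $\gamma^2t_{ac}$, and $c_1=6\pi^2$, $c_2=3\pi^3$.*

If the row sums of $\sigma$ are equal, as in [9], then $\sum_as_a$ is constant. The energy then only shifts and rescales $C$ and rescales $t$. From now on we take $E=0$.

## IV. Two complex Hermitian blocks: $\beta=2$

For $m=\beta=2$ and $t=t_{12}$, a shorter formula follows from the first equality in (3). Rotate $\psi$ to $(\sqrt{p_1}\,e_1,\sqrt{p_2}\,e_2)$, with $e_a$ a unit vector in block $a$, and let $\chi=(\sqrt{p_2}\,e_1,-\sqrt{p_1}\,e_2)$. Write $\chi^\dagger D\chi=d/N$.

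The other entries of $D\chi$ are independent complex Gaussians. In block 1 they have variance $S_1^N/N^2$, where $S_1^N=t/(p_1+tp_2/N)$, and similarly in block 2. Their normalizations leave the weight

$$\Big[\Big(1+\frac{tp_2}{Np_1}\Big)\Big(1+\frac{tp_1}{Np_2}\Big)\Big]^{1-N}e^{-d^2p_1p_2/t-d^2(p_1^2+p_2^2)/2N}\,dp_1\,dd. \tag{14}$$

In this section $S_a=t/p_a$ and $S=S_1+S_2$ are numbers, and $S_1S_2=tS$.

The components of $\xi$ orthogonal to $\chi$ are circular Gaussians of variances $s_a/N$. The component along $\chi$ has independent real and imaginary parts, with variances $v_R/N$ and $v_I/N$, where

$$v_R=p_1p_2(\sigma_{11}+\sigma_{22})+\tfrac12(p_1-p_2)^2\sigma_{12},\qquad v_I=\tfrac12\sigma_{12}.$$

Since $C$ does not depend on the overall phase of $\xi$, we may give this component a uniform random phase. Comparison of characteristic functions shows that it then becomes a circular Gaussian of variance $s_0/N$, where

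$$s_0=2v_R\cos^2\omega+2v_I\sin^2\omega=\sigma_{12}+2p_1p_2(\sigma_{11}+\sigma_{22}-2\sigma_{12})\cos^2\omega \tag{15}$$

and $\omega$ is uniform on $[0,\pi]$. Let $\Sigma$ be the resulting diagonal covariance of $\xi$. For $x\ge0$, $\langle e^{-ixC}\rangle$ is proportional to the integral, over $\omega$ and (14), of

$$\mathcal G_N(x)=\Big\langle\frac{\det^3(iD')}{\det(iD'+x\Sigma)}\Big\rangle,\qquad|\mathcal G_N(x)|\le|\mathcal G_N(0)| .$$

Represent this ratio by supervectors $\Phi_j$ with one commuting (B) and three anticommuting (F) components. By [14, Eqs. (1.8), (1.10)], for holomorphic $f$ decreasing rapidly as $R_{BB}\to+\infty$,

$$\int\prod_{j=1}^nd\Phi_j\,f\Big(\sum_j\Phi_j\bar\Phi_j\Big)=\mathrm{const}\int dR\,\operatorname{Sdet}R^{\,n+2}f(R).$$

Here $dR$ is the flat Berezin form on $R_{BB}>0$, $R_{FF}\in U(3)$. Average over $D'$, apply this formula in each block, and integrate over the supervector belonging to $\chi$. The result is

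$$\mathcal G_N=\mathrm{const}\int\prod_{a=1,2}dR_a\,\operatorname{Sdet}R_a^{N+1}e^{-\frac N2\operatorname{Str}R_a^2}\,F(R_1,R_2),$$

$$F=e^{-t\operatorname{Str}R_1R_2-x\sum_as_a(R_a)_{BB}}\operatorname{Sdet}^{-1}\big(id+xs_0P_B+S_1^NR_1+S_2^NR_2\big),$$

where $P_B$ projects on the B component. This holds for $x>0$, and by continuity for $x=0$.

The numerical part of the weight has maximal modulus where $R_{BB}=1$ and $R_{FF}$ has $3-k$ eigenvalues $1$ and $k$ eigenvalues $-1$. The Grassmann coefficients of $F$ grow at most like powers of $(R_a)_{BB}^{\pm1}$. The region away from these four orbits is therefore exponentially negligible.

Near an orbit, use a partition of unity and write $R=T\operatorname{diag}(R_+,R_-)T^{-1}$ with $R_\pm$ close to $\pm1$. The Jacobian is regular and nonzero, since the two spectra are separated. Rescale all entries of $R_\pm\mp1$ by $N^{-1/2}$. This gives a nonzero Gaussian integral times $N^{-[(k-2)^2+k^2]/2}$, so $k=1$ dominates.

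Consequently, after division by a constant depending only on $N$, $\mathcal G_N$ converges to the invariant integral of $F$ over

$$R_a=1-2z_a\bar z_a,\qquad\bar z_az_a=1 .$$

Each $z_a$ has three commuting F components and one anticommuting B component $\theta_a$. The invariant form is unique up to a factor, and is induced by $\delta(\bar z_az_a-1)\,d\bar z_a\,dz_a$.

This limit can be integrated against (14). Indeed, the normalized $\mathcal G_N(0)$ is a quadratic polynomial in $d,S_1^N,S_2^N$ that converges pointwise, so its coefficients are bounded. The first factor in (14) is at most $\mathrm{const}_n(p_1p_2)^n$ for every $n$ and large $N$.

To evaluate the limit, put

$$\Gamma_{ac}=\bar z_az_c,\qquad g=\det\Gamma,\qquad\Theta_{ac}=\bar\theta_a\theta_c,\qquad\Lambda=\bar\theta_1\theta_1\bar\theta_2\theta_2 .$$

Then $\det\Theta=2\Lambda$, and $\operatorname{tr}(\mathbf A\Theta)\operatorname{tr}(\mathbf B\Theta)=\operatorname{tr}(\mathbf A\operatorname{adj}\mathbf B)\Lambda$ for $2\times2$ matrices. The Gram matrix of two vectors in $\mathbb C^3$ has density proportional to its determinant, and here this Gram matrix is $\Gamma-\Theta$. The invariant integral is therefore proportional to the coefficient of $\Lambda$ in

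$$\int_0^1dg\,\det(\Gamma-\Theta)\,F .$$

The nilpotent shift produces no boundary term, because $\delta(g)\,[\operatorname{tr}(\Theta\operatorname{adj}\Gamma)]^2=2g\,\delta(g)\Lambda=0$.

Write $\alpha=S+id$, $\alpha_x=\alpha+xs_0$, $s=s_1+s_2$ and $\bar s=p_1s_1+p_2s_2$. Using $\operatorname{Str}z_a\bar z_c=-\bar z_cz_a$, we find

$$F=e^{2t-4tg-xs}\,\frac{\alpha^3}{\alpha_x}\,e^{\operatorname{tr}\mathbf X\Theta}\det(\mathbf L+\epsilon\,\mathbf S\Theta),$$

where

$$\mathbf X=-2x\operatorname{diag}(s_1,s_2),\qquad\mathbf S=\operatorname{diag}(S_1,S_2),\qquad\mathbf L=1-\frac2\alpha\mathbf S\Gamma,\qquad\epsilon=\frac{2xs_0}{\alpha\alpha_x}.$$

Put $\mathbf K=(\operatorname{adj}\mathbf L)\mathbf S=\mathbf S-(2tS/\alpha)\operatorname{adj}\Gamma$. The coefficient of $\Lambda$ in $\det(\Gamma-\Theta)e^{\operatorname{tr}\mathbf X\Theta}\det(\mathbf L+\epsilon\mathbf S\Theta)$ is

$$\det\mathbf L\,(2-\operatorname{tr}\Gamma\mathbf X+g\det\mathbf X)+\epsilon\,[g\operatorname{tr}(\mathbf K\operatorname{adj}\mathbf X)-\operatorname{tr}\mathbf K\Gamma]+2\epsilon^2tSg ,$$

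in which

$$\alpha^2\det\mathbf L=4tSg-S^2-d^2,\qquad\operatorname{tr}\mathbf K\Gamma=S\Big(1-\frac{4tg}\alpha\Big),\qquad\operatorname{tr}(\mathbf K\operatorname{adj}\mathbf X)=-2xS\Big(\bar s-\frac{2ts}\alpha\Big).$$

Finally substitute

$$S=4t+\zeta^2,\qquad p_{1,2}=\tfrac12\big(1\pm\zeta/\sqrt S\big),\qquad d=\eta\sqrt S. \tag{16}$$

The limit of (14) becomes a multiple of $S^{-1}e^{-\zeta^2-\eta^2}d\zeta\,d\eta$. The constant is fixed at $x=0$ by the identity $\int_0^1e^{-4tg}[4t(1-g)+1]\,dg=1$. This yields the final formula.

**Theorem 2.** *For $m=\beta=2$, $E=0$ and $x\ge0$, the limiting law (13) satisfies*

$$\langle e^{-ixC}\rangle=\int_{\mathbb R^2}\frac{d\zeta\,d\eta}\pi\,e^{-\zeta^2-\eta^2}\int_0^\pi\frac{d\omega}\pi\int_0^1dg\,e^{-4tg}\,\mathcal F, \tag{17}$$

$$\mathcal F=e^{-xs}\frac\alpha{\alpha_x}\Big\{(S+\eta^2-4tg)(1+xs+2gx^2s_1s_2)+\frac{xs_0}{\alpha_x}\big[\alpha-4tg+2gx(\bar s\alpha-2ts)\big]-4tg\frac{x^2s_0^2}{\alpha_x^2}\Big\}.$$

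*Here $\alpha=S+i\eta\sqrt S$ and $\alpha_x=\alpha+xs_0$, with $s_0,S,p_a$ given by (15) and (16).*

The $g$-integration is elementary. The $\omega$-integration drops out when $\sigma_{11}+\sigma_{22}=2\sigma_{12}$.

## V. Limiting cases and discussion

We begin with large curvatures, for $\beta=1,2$ and any $m$. In the coordinates (11), write the limiting probability measure as $\varrho^{-\beta-2}\Psi(1/\varrho,y,u)\,d\varrho\,dy\,du$. The law of $C$ is even, by the symmetry $A\to-A$. For $C>0$,

$$\mathcal P(C)=C^{-\beta-2}\int du\int_0^\infty y^{\beta+1}\,\Psi(y/C,y,u)\,dy. \tag{18}$$

The matrices $X_cX_a^{-1}$ do not depend on $\varrho$, while $\ell_a$ is proportional to $1/\varrho$. Moreover, $h\hat\varphi=-\xi/\varrho$ and $S_a\hat\varphi=O(\varrho^{-2})$. Extracting $1/\varrho$ from the four columns of the determinant that belong to $\hat\varphi$ shows that $\Psi$ is continuous at $1/\varrho=0$.

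Its value there is a positive factor times $y^{2\beta}$ times a polynomial in $h''$. The leading term of this polynomial is a positive multiple of $(\det h'')^{2\beta}$. Being nonnegative, $\Psi(0,y,u)$ is thus positive almost everywhere. By (12), the integral in (18) tends to a finite positive limit as $C\to\infty$.

Next, replace $t$ by $\tau t$ and let $\tau\to0$. Up to a constant, $dM$ can be realized by taking a traceless $h$, choosing one of its eigenvalues, and subtracting it. After rescaling $h_{ac}$ by $\sqrt\tau$, the underlying measure is independent of $\tau$. Almost everywhere, the chosen eigenvalue tends to a simple eigenvalue of one block, say $a$. For $c\ne a$, perturbation theory gives

$$X_c=-h_{cc}^{-1}\big(\Xi_c+o(1)\big)\operatorname{diag}\big(\sqrt{\tau t_{ac}},\sqrt{\sigma_{ac}}\big),$$

where the $\Xi_c$ are independent $2\times2$ matrices of standard Gaussians.

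By (5), $S_a$ tends to its value for $m=1$, and $S_c$ tends to $h_{cc}(\Xi_c\Xi_c^\dagger)^{-1}h_{cc}$, supported in block $c$. The weight $W$ therefore factorizes in the limit. Block $a$ contributes (7) with $\sigma=\sigma_{aa}$.

In block $c$, substitute $h_{cc}=\Xi_ck\,\Xi_c^\dagger$ with $k$ Hermitian. The block adds $-\sigma_{ac}(k^{-1})_{22}$ to the curvature, and carries the measure

$$\big\langle|\det\Xi|^{\beta+2}e^{-\frac\beta2\operatorname{tr}\Xi k^2\Xi^\dagger}\big\rangle\det(1+k^2)^\beta\,dk=6\beta\,\det(1+k^2)^{-1-\beta/2}\,dk .$$

Here we used $\langle|\det\Xi|^{\beta+2}\rangle=6\beta$. In terms of the eigenvalues $\tan\omega_j$ of $k$, this measure is $3\pi\beta\,|\sin(\omega_1-\omega_2)|^\beta d\omega_1d\omega_2$. Its mass is exactly $c_\beta$.

The entry $(k^{-1})_{22}$ is standard Cauchy, as is known for Lorentzian ensembles [17]. To see this, note that it is a convex combination of the $\cot\omega_j$, with weights independent of the angles. At fixed $\omega_1-\omega_2$ and $x>0$, $e^{-ix(k^{-1})_{22}}$ is a bounded analytic function of $e^{2i\omega_1}$ in the unit disc. Its mean is its central value $e^{-x}$.

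The pointwise limit of $W$ thus has mass $m(c_\beta/\pi)c_\beta^{m-1}$, which equals $\mathcal Z(\tau t)$ for every $\tau$. By Scheffé's lemma, $W$ converges in $L^1$. Together with (18), this proves:

**Theorem 3.** *Let $\beta=1$ or $2$, $m\ge2$ and $E=0$. For all positive $t_{ac},\sigma_{ac}$, the limit of $|C|^{\beta+2}\mathcal P(C)$ as $|C|\to\infty$ exists and is finite and positive. For couplings $\tau t_{ac}$ with $\tau\to0$, $\mathcal P$ converges weakly to*

$$\frac1m\sum_a\mathrm{ZD}_{\sigma_{aa}}*\mathrm{Cauchy}_{\sum_{c\ne a}\sigma_{ac}},$$

*where the subscripts are widths.*

For $m=2$ and $\sigma_{11}=\sigma_{22}$ the last law is that of [9]. It has a $C^{-2}$ tail, so the limits of weak coupling and large curvature do not commute.

For two GUE blocks, Theorem 2 makes the crossover quantitative. With $r=S+\eta^2-4tg$, expansion in $x$ gives

$$\mathcal F=r+\frac{ixs_0\eta}{\sqrt S}-\frac{x^2}2\Big[r(s^2-4gs_1s_2)+2s_0(s-2g\bar s)+\frac{2s_0^2}S\Big]+O(x^3).$$

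The remainder is integrable because $|\alpha_x|\ge4t$. If all $\sigma_{ac}=1$, the first two terms in the bracket integrate to $4$, and we obtain

$$\langle C^2\rangle=4+\frac{\sqrt\pi}{4t^{3/2}}\,\big(e^{4t}-1\big)\operatorname{erfc}\big(2\sqrt t\big). \tag{19}$$

This variance diverges like $\sqrt{\pi/t}$ as the subsystems decouple. In the opposite limit $t\to\infty$, rescaling $g$ by $4t$ in (17) gives, by dominated convergence, $(1+xs)e^{-xs}$ with $s=\sigma_{12}+(\sigma_{11}+\sigma_{22})/2$. This is the Zakrzewski–Delande law of a single GUE.

In conclusion, formula (13) gives the bulk curvature distribution for a partly broken symmetry in the Gaussian model (1). For $\beta=1$ we have not reduced it to a form as short as (17). It does show that any positive coupling restores the $|C|^{-3}$ tail, which is the decay reported for quartz blocks [7,9].
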